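# Even the Best Equilibrium Can Cost Almost Twice the Optimum: Lower Bounds for Undirected Greedy Routing Reachability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a greedy routing reachability game, agents in a metric space buy as few edges as they can while keeping a greedy routing path to everyone else. For undirected edges, Lenzner and Machaira proved that the price of anarchy in $\mathbb R^D$ is at most $2-1/K(D)$, where $K(D)$ is the kissing number. They also showed that optimal networks are 2-approximate equilibria, and placed the price of anarchy in the plane between $1.75$ and $1.8$.

We limit how far these guarantees can be improved. Our main result is that the first one is asymptotically tight even for the *best* equilibrium. Over instances that have an equilibrium, the price of stability is $2-\Theta(1/K(D))$ in $\mathbb R^D$ as $D$ grows, and $2-\Theta(1/n)$ in general metrics with at most $n$ agents. The approximation factor 2 is also tight: for every $\beta<2$, in a sufficiently large fixed dimension, all $\beta$-approximate equilibria can be a constant factor more expensive than the optimum. In the plane, we raise the lower bound on the price of anarchy to $37/21>1.76$, and we show that mixed equilibria approach the ratio $1.8$. Our instances use exact ties between distances.

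## 1 Introduction

Greedy routing forwards a packet to any neighbor that is closer to the destination. It needs no routing tables, but it works only if such a neighbor always exists. Networks with this property are called *navigable*. Lenzner and Machaira [9] asked which navigable networks arise when every node is a selfish agent that pays for its own links.

An undirected edge can serve both of its endpoints. A planner can exploit this, whereas a selfish agent may buy an edge that helps nobody else. This wastes less than a factor of 2, and at most a factor of $1.8$ in the plane [9].

One might hope that the loss is merely a failure of coordination. Optimal networks are approximately stable [9], so a planner might be able to propose a nearly optimal network that nobody wants to leave. In this paper we show that this hope fails in high dimensions. There are instances in which every equilibrium is almost as wasteful as the upper bound permits.

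### 1.1 Model and Preliminaries

The agents are the $n$ points of a finite metric space $\mathcal P$, with distances $|uv|$. Each agent buys a set of incident undirected edges, and the network is the union of all purchases. A *greedy routing path* to $t$ is a path on which the distance to $t$ strictly decreases. An agent is *greedy connected* if it has such a path to every other agent. In that case its cost is the number of edges it buys, and otherwise its cost is infinite. A network is *navigable* if all agents are greedy connected. The *social cost* is the sum of all costs, and $\mathrm{OPT}$ is its minimum.

A strategy profile is a *$\beta$-NE* if no agent can unilaterally reduce its cost below a $1/\beta$ fraction of the current value. A 1-NE is a *pure Nash equilibrium* (NE). Every $\beta$-NE is navigable, since an agent can always buy all its incident edges.

The *price of anarchy* (PoA) of an instance is the cost of its most expensive NE divided by $\mathrm{OPT}$. The *price of stability* (PoS) [1] uses the cheapest NE instead. For a class of instances, we take the supremum over those that have an NE.

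We say that $v$ *covers $t$ for $u$* if $|vt|<|ut|$. If $u$ is a nearest neighbor of $t$, then only $t$ covers $t$ for $u$. Hence the edge $\{u,t\}$ lies in every navigable network [10], and we call it *forced*.

The *kissing number* $K(D)$ is the largest number of unit vectors in $\mathbb R^D$ with pairwise distances at least 1, that is, with pairwise inner products at most $1/2$.

### 1.2 Related Work

Gulyás et al. [7] and Berger et al. [3] study the selfish formation of directed networks for greedy routing. The work closest to ours is that of Lenzner and Machaira [9], who introduced the undirected game. We refer to the following of their results.

* The PoA is at most $2-1/K(D)$ in $\mathbb R^D$, and at most $2-2/n$ in general metrics (Corollary 4 of [9] and its proof).
* The edges of every optimal network can be assigned to owners so that the profile is a 2-NE.
* In $\mathbb R^2$ the PoA lies between $1.75$ and $1.8$.

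They give no lower bound on the PoS. Their planar example is a periodic arrangement of nearest neighbor pairs in which each unforced equilibrium edge helps only its owner. Our planar construction builds on this idea.

Sparse directed navigable graphs are also studied in nearest neighbor search [6]. Khanna, Padaki and Waingarten [8] and Conway et al. [5] encode set cover instances as navigability constraints. Our encoding is in the same spirit, but it also preserves equilibria and keeps the dimension small. Turning a low-rank sign pattern into a geometric configuration goes back to Paturi and Simon [11]. To compare kissing numbers in different dimensions we use the classical method of projecting a random cap or strip; see [2, 4, 12].

### 1.3 Our Contribution

Theorem 1 shows that the PoS is at least $2-C/K(D)$ in $\mathbb R^D$, and at least $2-C/n$ in metrics with at most $n$ agents, for an absolute constant $C$. This matches both general upper bounds of [9] up to the constant in the second-order term, although the growth rate of $K(D)$ is itself unknown. Our constant $C$ is very large, so the theorem says nothing about small dimensions.

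Theorem 2 shows that for $1<\beta<2$ and $\varepsilon>0$, in a dimension depending on $\beta$ and $\varepsilon$, every $\beta$-NE may cost at least
$$\Big(\frac{2\beta}{\beta+2\sqrt{\beta-1}}-\varepsilon\Big)\mathrm{OPT}.$$
The fraction decreases from 2 to 1 as $\beta$ goes from 1 to 2. Hence 2 is the smallest stability factor that is always compatible with optimal cost.

Theorem 3 shows that the planar PoA is at least $37/21$, so $1.75$ is not its value. Proposition 1 shows that the bound $1.8$ cannot be improved by any argument that also applies to mixed equilibria.

## 2 Properties for Lower Bound Constructions

**General Metrics.** We first restate the locality of the game, which was observed in [9].

**Lemma 1.** *A network is navigable if and only if, for all $u\ne t$, some neighbor of $u$ covers $t$ for $u$. If agent $u$ changes its strategy in a navigable network, then $u$ remains greedy connected if and only if its new neighbors cover all other points for $u$.*

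*Proof.* Both conditions are necessary. The first is sufficient because repeatedly moving closer to $t$ must end at $t$. For the second, let a new neighbor $v$ cover $t$ for $u$. The old greedy routing path from $v$ to $t$ avoids $u$, so it still exists. ∎

**Euclidean Metrics.** Our constructions spend a constant number of dimensions on bookkeeping. The standard projection argument shows that this costs only a constant factor in the kissing number.

**Lemma 2.** *There is a constant $c>0$ with $K(D-1)\ge cK(D)$ for all $D\ge2$.*

*Proof.* Take an optimal kissing configuration and a uniformly random unit vector $e$. For a unit vector $y$, the height $\langle y,e\rangle$ lies in $[1/(2\sqrt D),1/\sqrt D]$ with probability at least an absolute constant $c>0$. Indeed, this probability is positive for each $D$, and $\sqrt D\langle y,e\rangle$ converges in distribution to a standard Gaussian.

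Fix $e$ so that at least $cK(D)$ vectors have such a height. Project them to $e^\perp$ and normalize. Two vectors of heights $a,b$ now have inner product at most
$$\frac{1/2-ab}{\sqrt{(1-a^2)(1-b^2)}}.$$
Since $ab\le1/2$, this is at most $1/2$ exactly when $a^2+b^2+3a^2b^2\le4ab$. The inequality holds because $a^2+b^2\le\frac52ab$ and $3a^2b^2\le\frac32ab$. ∎

Next, we define a combinatorial game that is easier to design than a point set.

**Definition 1.** A *clause game* has a set $V$ of *players* and a set $T$ of *clauses*. Each clause $\tau$ has a set $Q_\tau\subseteq V$ of players who *demand* it, and a nonempty set $I_\tau\subseteq V\setminus Q_\tau$ of *suppliers*. Players buy undirected edges to other players. A player pays the number of edges it buys if it is adjacent to a supplier of every clause it demands. Otherwise its cost is infinite.

A *level matrix* is a matrix $M\in\mathbb R^{V\times T}$ with $M(v,\tau)=-1$ for $v\in I_\tau$, with $M(v,\tau)=0$ for $v\in Q_\tau$, and with all other entries positive.

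**Lemma 3.** *Suppose that a clause game has a level matrix of rank at most $\rho$, and that $D>\rho+4$ satisfies $4|T|\le K(D-\rho-4)$. Then there is a set $\mathcal P\subset\mathbb R^D$ of $2|V|+2|T|+2$ points, containing one point for each player and two* targets *for each clause, with the following properties.*

*(a) There are $F=4|V|+1+2\sum_\tau|I_\tau|$ forced edges. None joins two players, and none joins a player to a target of a clause it demands.*

*(b) For every $u\in\mathcal P$, the forced neighbors of $u$ cover all points except the targets of clauses that $u$ demands. Such a target is covered for $u$ exactly by itself and by the suppliers of its clause.*

*(c) $\mathcal P$ has an NE of cost $F+x$ if and only if the clause game has an NE of cost $x$. If a graph on $V$ with $x$ edges meets all demands, then $\mathrm{OPT}\le F+x$.*

*Proof.* Form a *chain* $x_0,\dots,x_{2|V|}$ with the players in the odd positions and new *spacers* in the even positions. Extend $M$ by an all-ones row for each spacer, and factor it as $M(x_j,\tau)=\langle a_j,b_\tau\rangle$ with $a_j,b_\tau\in\mathbb R^{\rho+1}$.

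Some open hemisphere contains at least half of an optimal kissing configuration in $\mathbb R^{D-\rho-4}$. Translate these vectors slightly in the direction opposite to the pole. This gives at least $2|T|$ vectors with norms in $(0,1)$ and pairwise distances at least 1. Assign a different one, $y_t$, to each target $t$.

Let $\theta_j=2^{j-2|V|}$ and $r_j=(1-\varepsilon^2\|a_j\|^2)^{1/2}$. Place a *hub* $o$ at the origin. Place the chain points, and each target $t$ of each clause $\tau$, at
$$x_j=(1,\ r_j\cos\theta_j,\ r_j\sin\theta_j,\ \varepsilon a_j,\ 0),\qquad t=(1,\ 0,\ 0,\ -b_\tau,\ Ry_t).$$
Then $|ox_j|=\sqrt2$ for all $j$, and
$$|x_jt|^2-|ot|^2=2\varepsilon M(x_j,\tau).\tag{1}$$

Choose $\varepsilon>0$ small. The chain then has diameter below $\sqrt2$. For $j\geq 1$, the chain point nearest to $x_j$ is $x_{j-1}$. A step along the chain towards another chain point reduces the distance to that point.

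Now choose $R$ large. Every distance between a target and a non-target then lies strictly between $\sqrt2$ and $R$, while any two targets are at distance at least $R$.

(a) The nearest neighbors of the hub are all the chain points. By (1), the nearest neighbors of a target are the suppliers of its clause. The remaining forced edges join consecutive chain points.

(b) For a target $u$, any supplier of its clause covers all other points. The hub is adjacent to all chain points, and it covers each target through a supplier. A chain point $u$ is adjacent to the hub and covers the chain through its chain neighbors.

It remains to consider a chain point $u$ and a target $t$ of a clause $\tau$. If $M(u,\tau)=-1$, then $\{u,t\}$ is forced. If $M(u,\tau)>0$, the hub covers $t$ by (1). If $M(u,\tau)=0$, the points closer to $t$ than $u$ are exactly $t$ and the suppliers.

(c) The bound on $\mathrm{OPT}$ follows from (b) and Lemma 1.

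Consider an NE on $\mathcal P$. By (b), only players buy unforced edges, and these lead to suppliers or targets of clauses they demand. A player who needs an edge to such a target has no adjacent supplier. It therefore buys edges to both targets, and it could replace them by one edge to a supplier. Hence all unforced edges join players. They form an NE of the clause game, because an improving move there would also be improving on $\mathcal P$. No edge is bought twice, so the costs differ by $F$.

Conversely, take an NE of the clause game. Give each forced edge to an endpoint that is a nearest neighbor of the other endpoint. This owner cannot drop it. By the same replacement, the unforced edges of any finite-cost deviation can be turned into a feasible strategy of the clause game with no more edges. So no deviation is improving. ∎

## 3 Greedy Routing: High Dimensions

### 3.1 Price of Stability

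We define a clause game $\Gamma_d$ with two parts. The large part has a cheap solution and an expensive one. The small part cannot settle unless a special player $z$ pays for one particular edge. The cheap solution takes away $z$'s reason to pay.

**The large part.** For each side $\sigma\in\{0,1\}$ and each $i\in\{1,\dots,d\}$, there is a *worker* $v_{\sigma,i}$ and a *monitor* $w_{\sigma,i}$. There are also two clauses:

* $\alpha_{\sigma,i}$ is demanded by all workers of side $1-\sigma$ and supplied by $v_{\sigma,i}$ and $w_{\sigma,i}$.
* $\gamma_{\sigma,i}$ is demanded by all monitors of side $1-\sigma$ and supplied by $v_{\sigma,i}$ and $z$.

**The small part.** It has 72 players: *choosers* $1,\dots,7$, a *counter* $(i,\theta)$ for each chooser $i$ and each $\theta\in\{2,\dots,6\}$, 29 *dummies*, and $z$.

* Chooser $i$ must be adjacent to all of its *list A* or to all of its *list B*. List A consists of the other six choosers and the dummies, so it has 35 members. List B consists of all counters and $z$, so it has 36 members.
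* Counter $(i,\theta)$ must be adjacent to chooser $i$ or to at least $\theta$ of the other six choosers.
* Player $z$ must be adjacent to chooser 1 or to a monitor.
* Dummies demand nothing.

These conditions are given by a constant number of clauses. A chooser demands one clause for each pair of a member of list A and a member of list B, with that pair as suppliers. Counter $(i,\theta)$ demands a clause with suppliers $\{i\}\cup S$ for each set $S$ of $7-\theta$ other choosers. Player $z$ demands a single clause.

**Lemma 4.** *In every NE of $\Gamma_d$, player $z$ buys the edge to chooser 1.*

*Proof.* Suppose that it does not. In an NE, players buy edges only to suppliers of their own clauses. So only choosers and counters buy edges leading to a chooser. Let $p_i$ counters and $q_i$ choosers buy an edge to chooser $i$. Completing list A then costs this chooser $35-q_i$, and completing list B costs it $36-p_i$.

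Every chooser buys exactly the missing edges of a cheapest list. Call it an A-chooser or a B-chooser accordingly, deciding arbitrarily if both descriptions apply. Then
$$p_i\le q_i+1\ \text{ for A-choosers},\qquad p_i\ge q_i+1\ \text{ for B-choosers}.\tag{2}$$

Let there be $a$ A-choosers and $b=7-a$ B-choosers. Every counter is adjacent to all B-choosers, and it buys at most one edge. A-choosers buy no edges to counters. This gives the following observation.

($*$) If $i$ is an A-chooser and $\theta>b$, then counter $(i,\theta)$ buys an edge to an A-chooser and buys nothing else.

*Case $a\ge4$.* B-choosers buy no edges to choosers, so the values $q_i$ of the A-choosers sum to $a(a-1)/2$. By ($*$), their values $p_i$ sum to at least $a\min\{5,a-1\}$. Now (2) gives $\min\{5,a-1\}\le(a+1)/2$. This is false for $a=4,5,6,7$.

*Case $a\le3$.* Every B-chooser has $q_i=a$. By (2), the counters buy at least $b(a+1)$ edges to B-choosers.

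A counter with $\theta<b$ buys no such edge, because its condition would still hold without that edge. By ($*$), the only remaining candidates are of two kinds. There are $ab$ counters $(i,\theta)$ with $i$ a B-chooser and $\theta\ge b$. There are $a$ counters $(i,b)$ with $i$ an A-chooser. Hence $b(a+1)\le ab+a$, which contradicts $b>a$. ∎

The one edge paid by $z$ is enough to make the small part stable.

**Lemma 5.** *The game $\Gamma_d$ has an NE.*

*Proof.* Each worker buys edges to the $d$ monitors of the opposite side. This is optimal, since the worker receives no edges and its $d$ clauses have disjoint supplier sets. The monitors are then satisfied. They and the dummies buy nothing.

Player $z$ buys the edge to chooser 1. The counters act as follows.

* For $i\le4$ and $\theta\ge4$, counter $(i,\theta)$ buys the edge to $i$.
* For $i\ge5$ and $\theta\ge5$, counter $(i,\theta)$ buys the edge to $i$.
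* For $i\ge5$, counter $(i,4)$ buys the edge to $i-3$.
* All other counters buy nothing.

Choosers 1 to 4 complete list B. Choosers 5 to 7 complete list A, and each of them pays for one edge of the triangle among them.

All counters and $z$ are satisfied, and those who buy an edge would be unsatisfied without it. Each of the choosers 1 to 4 pays $36-4=32$, and would pay $35-3=32$ for list A. Each of the choosers 5 to 7 pays $35-1=34$, and would pay $36-2=34$ for list B. So nobody can improve. ∎

We can now prove our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for instances in $\mathbb R^D$,*
$$2-\frac{C}{K(D)}\le\mathrm{PoS}\le\mathrm{PoA}\le2-\frac1{K(D)},$$
*and, for metric instances with at most $n\geq 2$ agents,*
$$2-\frac Cn\le\mathrm{PoS}\le\mathrm{PoA}\le2-\frac2n.$$

*Proof.* The upper bounds are from [9].

Consider any NE of $\Gamma_d$. By Lemma 4, $z$ buys the edge to chooser 1. No monitor is adjacent to $z$, since $z$ could otherwise drop that edge. So each monitor is adjacent to all $d$ workers of the opposite side, and the NE has at least $2d^2$ edges.

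In contrast, all demands can be met with $d^2+2d+O(1)$ edges. Join every two workers of opposite sides, join every monitor to $z$, and make the small part a clique.

Next we choose a level matrix. Use the entry $2(i-j)^2-1$ in rows $v_{\sigma,j}$ and $w_{\sigma,j}$ of column $\alpha_{\sigma,i}$, and in row $v_{\sigma,j}$ of column $\gamma_{\sigma,i}$. This entry is $-1$ for $i=j$ and positive otherwise. Set every other entry that must be positive to 1.

For each side, the worker rows depend on $j$ as a vector-valued polynomial of degree at most 2. The same holds for the monitor rows. Each of these four families therefore has rank at most 3, and the whole matrix has rank at most $12+72=84$.

We have $|T|=4d+O(1)$, and both $|V|$ and $\sum_\tau|I_\tau|$ are $O(d)$. If $4|T|\le K(D-88)$, then Lemma 3 gives a set of $O(d)$ points in $\mathbb R^D$ with $F=O(d)$. It has an NE by Lemma 5, and its PoS is at least
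$$\frac{2d^2}{d^2+O(d)}=2-O(1/d).$$

For large $D$ we can take $d=\Theta(K(D-88))$, which is $\Theta(K(D))$ by Lemma 2. For large $n$ we can take $d=\Theta(n)$ and any sufficiently large dimension. The remaining values of $D$ and $n$ are covered by increasing $C$, since $\mathrm{PoS}\ge1$. ∎

### 3.2 Approximate Nash Equilibria

The previous construction depends on a single edge, so it is not robust to approximation. We now offer the agents a constant-factor discount for edges that help nobody else.

**Theorem 2.** *For all $1<\beta<2$ and $\varepsilon>0$, there are a dimension $D$ and arbitrarily large point sets in $\mathbb R^D$ that have an NE, and on which every $\beta$-NE costs at least*
$$\Big(\frac{2\beta}{\beta+2\sqrt{\beta-1}}-\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* The bound is continuous in $\beta$, and increasing $\beta$ only adds approximate equilibria. So we may assume that $\lambda=\sqrt{\beta-1}\in(0,1)$ is rational. Choose positive integers $r<s$ with $s/r=1+\lambda$, and let $d$ be a large multiple of $s$.

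The clause game has $d+1$ types of workers, with $N$ workers of each type. Put $W=(d+1)N$. For each set $S$ of $s$ types and each $\ell\in\{1,\dots,r\}$, there is a *relay* $(S,\ell)$, which demands nothing. For each type $j$ and each $\ell$, there is a clause $(j,\ell)$. It is demanded by all workers of other types. It is supplied by the workers of type $j$ and by the relays $(S,\ell)$ with $j\in S$.

This game has an NE. Each worker partitions the other $d$ types into sets of size $s$ and buys edges to the corresponding $rd/s$ relays. The worker receives no edges, and one edge meets at most $s$ of its $rd$ demands. So this strategy is optimal.

Any level matrix has rank at most $|T|=(d+1)r$. Hence Lemma 3 applies in a dimension that does not depend on $N$. For large $N$ we have $F\le(2r+5)W$. In what follows, $O(\cdot)$ hides constants that depend only on $r$ and $s$.

Split the workers into $N$ cliques, each with one worker of every type. This meets all demands, so
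$$\mathrm{OPT}\le dW/2+O(W).\tag{3}$$

Now consider a $\beta$-NE on the point set. Let $X$ count the purchases by workers of edges to workers, and let $Y$ count all other purchases by workers. Any other agent could drop all its unforced edges. As $\beta<2$, it buys no more unforced edges than forced ones. So the non-workers buy at most $2F=O(W)$ unforced edges in total.

Each of the $rdW$ demands needs an unforced edge to a supplier or a target. An edge between two workers serves at most $2r$ demands, and any other edge serves at most $s$. Dividing by $r$ gives
$$2X+(1+\lambda)Y\ge dW-O(W).\tag{4}$$

A worker who buys $x$ edges to workers can replace them by at most $r\lceil x/s\rceil\le x/(1+\lambda)+r$ edges to relays. Summing the $\beta$-NE condition over all workers gives
$$X+Y\le(1+\lambda^2)\Big(\frac X{1+\lambda}+Y+rW\Big),$$
which rearranges to
$$\lambda(1+\lambda)Y-(1-\lambda)X\ge-O(W).\tag{5}$$

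Add $1+\lambda^2$ times (4) to $1-\lambda$ times (5). The result is
$$(1+\lambda)^2(X+Y)\ge\beta dW-O(W).$$
Since $(1+\lambda)^2=\beta+2\sqrt{\beta-1}$, comparing with (3) proves the claim for large $d$. ∎

**Corollary 1.** *For every $1\le\beta<2$, there is a Euclidean instance on which no optimal network is a $\beta$-NE, however its edges are assigned.*

*Proof.* It suffices to consider $\beta>1$. Then $\beta>2\sqrt{\beta-1}$, so the factor in Theorem 2 exceeds 1 for small $\varepsilon$. ∎

## 4 Greedy Routing: 2D Euclidean Metrics

### 4.1 Price of Anarchy

Suppose that the agents form nearest neighbor pairs and need $f$ further neighbors on average. Suppose also that each further edge serves two agents in the optimum, but only one in some NE. The cost ratio is then $(1+2f)/(1+f)$. The example of [9] has $f=3$. We achieve $f=16/5$, by letting some agents buy edges that pass beyond the point they need to reach.

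**The point set.** Write $[x,y]$ for the point $(\sqrt3x,y)$. The vectors
$$e_0=[2,0],\qquad e_1=[1,3],\qquad e_2=[-1,3],\qquad e_{j+3}=-e_j$$
are the six shortest vectors of a triangular lattice, whose elements we call *sites*. Indices are taken modulo 6. Fix a sufficiently large integer $k$, and let
$$\mathsf A=[0,0],\quad \mathsf B=[0,6],\quad \mathsf C=[2k,0],\quad \mathsf D=[2k,2],\quad \mathsf E=[k,-3k].$$
Take the orbits of these five points under the group generated by the translations $[3k+1,3k+1]$ and $[4k-1,-6k-9]$ and the half-turn $p\mapsto[-2k,8]-p$. The *type* of a point is its orbit. Its *site* is the coefficient of $k$ in its coordinates.

The two translations move sites by $e_0+e_1$ and $3e_0-2e_1$. So the translation class of the site $ie_0+je_1$ is $i-j$ modulo 5. The classes $0,1,2,3,4$ carry the types $\mathsf{AB},\mathsf{CD},\mathsf{EE},\mathsf{CD},\mathsf{AB}$, respectively. Thus each point $u$ shares its site with exactly one *partner* $u'$, at distance at most 6.

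Points whose sites differ by $\Delta\ne0$ differ by $k\Delta+O(\|\Delta\|)$. Hence, for large $k$, angles and ratios of distances between different sites are uniformly close to those in the lattice.

Table 1 lists the points at the six adjacent sites. An entry $[x,y]$ in row $j$ and column $u$ stands for the point $u+ke_j+[x,y]$, and is preceded by its type.

**Table 1.** Points at adjacent sites.

| $j$ | $u=\mathsf A$ | $u=\mathsf C$ | $u=\mathsf E$ |
|---|---|---|---|
| 0 | C [0,0]; D [0,2] | E [0,0]; E [1,1] | C [0,0]; D [0,−2] |
| 1 | B [1,3]; A [1,9] | A [1,1]; B [1,7] | C [0,0]; D [0,2] |
| 2 | D [1,7]; C [1,9] | B [1,3]; A [1,9] | A [0,0]; B [0,6] |
| 3 | B [0,2]; A [0,8] | A [0,0]; B [0,6] | C [−1,−1]; D [−1,1] |
| 4 | D [−1,1]; C [−1,−1] | E [0,0]; E [−1,−1] | C [−1,−1]; D [−1,−3] |
| 5 | E [0,0]; E [−1,−1] | C [0,0]; D [0,−2] | A [−1,−1]; B [−1,−7] |

Table 2 gives $|ut|^2-12k^2$ for these points $t$, in the same order. Column $\mathsf B$ refers to the same points as column $\mathsf A$, and column $\mathsf D$ to the same points as column $\mathsf C$.

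**Table 2.** Squared distances minus $12k^2$.

| $j$ | A | B | C | D | E |
|---|---|---|---|---|---|
| 0 | **0**; 4 | 36; 16 | **0**; 12k+4 | 4; 12k+4 | **0**; 4 |
| 1 | 24k+12; 60k+84 | **12−12k**; 24k+12 | 12k+4; 48k+52 | **4**; 36k+28 | **0**; 12k+4 |
| 2 | 36k+52; 48k+84 | **4**; 12k+12 | 12k+12; 48k+84 | **4**; 36k+52 | **0**; 36k+36 |
| 3 | **4**; 64 | 16; **4** | **0**; 36 | 4; 16 | 12k+4; 12k+4 |
| 4 | **4**; 12k+4 | 36k+28; 48k+52 | **0**; 12k+4 | 12k+4; 24k+12 | 12k+4; 24k+12 |
| 5 | **0**; 4 | 36k+36; 36k+52 | **0**; 12k+4 | 12k+4; 24k+16 | 4; 36k+52 |

The bold entries define the *witnesses* of $u$, and we extend this definition to all points by the group. The relation is symmetric, so it defines a graph $H$. The five types have degrees $4,3,4,2,3$ in $H$. An edge of $H$ between types $\mathsf A$ and $\mathsf B$ is called *special*. For the points $\mathsf A$ and $\mathsf B$ themselves, it is the edge in direction $e_3$.

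**Lemma 6.** *A witness $t$ of $u\in\{\mathsf A,\dots,\mathsf E\}$ is covered for $u$ exactly by $t$, by $t'$, and by the following additional points. Sites are given relative to the site of $u$.*

* *If $u=\mathsf A$ and $\{u,t\}$ is special: the $\mathsf B$-witness of $t$, at site $e_3+e_4$.*
* *If $u=\mathsf B$ and $\{u,t\}$ is special: the $\mathsf C$- and $\mathsf E$-witnesses of $t$, at sites $2e_3$ and $e_2+e_3$.*
* *If $u=\mathsf D$ and $t$ lies in direction $e_1$: a point at site $e_0+e_1$, and the second point in direction $e_0$.*
* *If $u=\mathsf D$ and $t$ lies in direction $e_2$: the second point in direction $e_3$.*

*In particular, no point covers two witnesses of $u$, and $u'$ covers none.*

*Proof.* An additional point must lie at a site adjacent to that of $t$. In the column of Table 2 for the type of $t$, its entry must be smaller than the bold entry belonging to $u$. This happens only for the bold entries 4 in columns $\mathsf A$ and $\mathsf B$. The smaller entries belong to the $\mathsf C$- and $\mathsf E$-witnesses of an $\mathsf A$-point, and to the $\mathsf B$-witness of a $\mathsf B$-point. Their positions follow from Table 1. In the first, second and fourth case, $t$ is a half-turned copy of its representative, so its directions are reversed. ∎

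Let $\mathcal P_m$ consist of the $n=2m^2$ points at the sites $ie_0+je_1$ with $1\le i,j\le m$. A point is *inner* if all sites within two lattice steps of its site are present. All but $O(m)$ points are inner, and each type has $n/5+O(m)$ points.

We will use the following routing observation. Suppose that the site of $t\in\mathcal P_m$ differs from that of $u\in\mathcal P_m$ by $\Delta\neq 0$. Write $\Delta=ae_j+be_{j\pm1}$ with integers $a\ge b\ge0$. The site next to $u$ in direction $e_j$ is present, because consecutive directions have no coordinate of opposite signs in the basis $e_0,e_1$. Both points at that site cover $t$ for $u$, because $e_j$ is within $30^\circ$ of $\Delta$. We call $e_j$ the *leading direction* of $t$.

**Lemma 7.** *On $\mathcal P_m$ we have $\mathrm{OPT}\le\frac{21}{10}n+O(m)$.*

*Proof.* Take all partner edges and all edges of $H$ within $\mathcal P_m$. Also join each non-inner point to all points at adjacent sites. This gives $n/2+8n/5+O(m)$ edges. By the routing observation, the neighbors of a non-inner point cover everything.

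Let $u$ be inner, and first let $t$ lie at an adjacent site. If that site contains a witness of $u$, then this witness covers $t$. Otherwise, Table 2 shows that $u'$ covers $t$, with two exceptions. (For the partner of $\mathsf E$, read column $\mathsf E$ with $j$ shifted by 3.) The exceptions are the second points in directions $e_0$ and $e_3$ from $\mathsf D$. They are covered by the two witnesses of $\mathsf D$, since $0<12k+4$ and $12-12k<16$.

Now let $t$ lie at any farther site, so that $\|\Delta\|\ge\sqrt3\|e_0\|$. Every point $u$ has witnesses in the two lattice directions that make an angle of $30^\circ$ with $u-u'$. A witness covers $t$ if its lattice direction is within $70^\circ$ of $\Delta$, because $2\sqrt3\cos70^\circ>1$. If neither direction is, then $\Delta$ is within $80^\circ$ of $u'-u$, and $u'$ covers $t$. Lemma 1 completes the proof. ∎

**Lemma 8.** *$\mathcal P_m$ has an NE of cost $\frac{37}{10}n-O(m)$.*

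*Proof.* Assign each partner edge to one endpoint. For each witness $t\in\mathcal P_m$ of an agent $u$, proceed as follows.

* If $\{u,t\}$ is not special, $u$ buys the edge to $t'$.
* If it is special and both endpoints are inner, $u$ buys a *long edge*. It leads to the $\mathsf B$-witness of $t$ if $t$ has type $\mathsf B$, and to the $\mathsf C$-witness of $t$ if $t$ has type $\mathsf A$.
* Every other special edge is itself bought by its $\mathsf A$-endpoint. Its $\mathsf B$-endpoint buys nothing for this witness.

The total is $n/2+16n/5-O(m)$.

We list the edges that an agent $u$ receives under the first rule. They come from the non-special witnesses of $u'$. For $u=\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf E$, these are the first points in the directions with indices
$$\{1,2\},\qquad\{0,4,5\},\qquad\{1,2\},\qquad\{0,3,4,5\},\qquad\{3,4,5\},$$
respectively. In addition, $\mathsf B$ may receive a long edge from the relative site $e_0+e_1$, and $\mathsf C$ may receive one from the relative site $2e_3$.

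*The network is navigable.* By this list, $u$ has a neighbor at every adjacent site that is present, except in its special direction $e_j$ when it buys a long edge. It remains to consider such an agent $u$ and a point $t$ with leading direction $e_j$.

If $\Delta\ne e_j$, then $\|\Delta\|\ge\sqrt3\|e_j\|$, and one of $e_{j\pm1}$ is within $60^\circ$ of $\Delta$. Since $u$ is inner, it has a neighbor in that direction, and this neighbor covers $t$. If $\Delta=e_j$, the long edge covers the witness by Lemma 6. The other point at that site is covered by $u'$, by row 3 of Table 2.

*No agent can improve.* An owner of a partner edge cannot drop it. Every other edge that $u$ buys belongs to a separate witness. By Lemma 6 and the list above, no edge that $u$ receives covers any of these witnesses. This includes a special edge received under the third rule, which covers only the witness for which $u$ buys nothing. Since no point covers two witnesses, $u$ cannot manage with fewer edges. ∎

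Letting $m\to\infty$ in Lemmas 7 and 8 gives the result.

**Theorem 3.** *In 2D Euclidean metrics, the PoA is at least $37/21$.*

### 4.2 Mixed Equilibria

In a *mixed NE*, the agents randomize independently and minimize their expected costs. An agent cannot rely on an edge that may be absent, because failure has infinite cost.

**Proposition 1.** *For every $\varepsilon>0$, some planar instance has a mixed NE of expected cost at least $(9/5-\varepsilon)\mathrm{OPT}$.*

*Proof.* Fix a small $\delta>0$ and let $h=\sqrt3/2+\delta$. For $1\le i,j\le m$, place partners at $(i+j/2,\,jh)$ and $(i+j/2,\,jh+\delta)$. Non-partners are at distance at least 1. Call the points at distance exactly 1 from $u$ its witnesses. All but $O(m)$ agents have four witnesses, in four different pairs. A witness $t$ is covered only by $t$ and $t'$.

For an upper point, its partner covers all points of smaller height. By the routing observation, any other point is covered by either member of one of its witness pairs. Lower points are symmetric. So the partner edges and the unit-distance edges form a navigable network, and $\mathrm{OPT}\le5n/2$.

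Assign each partner edge to a fixed endpoint. For each of its witnesses $t$, let each agent buy an edge to $t$ or to $t'$, decided by an independent fair coin. The network is always navigable, and the cost is $9n/2-O(m)$.

With positive probability, none of the other agents' random edges ends at $u$. Hence every strategy of $u$ with finite expected cost contains one edge per witness, as well as the partner edge if $u$ owns it. The profile is therefore a mixed NE. ∎

## 5 Conclusion

In high dimensions and in general metrics, selecting the best equilibrium gives essentially no better worst-case guarantee than accepting the worst one. Relaxing stability removes the loss on all instances only when the factor reaches 2. Both general guarantees of Lenzner and Machaira are therefore best possible, the first up to the constant in its second-order term.

We have not determined the planar PoA for pure equilibria, which now lies in $[37/21,\,9/5]$. By Proposition 1, a better upper bound would have to use that strategies are pure. It would also be interesting to determine the PoS in two and three dimensions, where our encoding does not apply.
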